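# Optimally stable phase retrieval with fixed shift length from one or two designed probes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees for Block Phase Retrieval with shift length $p$ assume that a lifted linear system is invertible, which a single ptychographic probe cannot achieve once $p\ge 2$. We prove a guarantee under a weaker assumption. For nonvanishing signals of length $d$ and masks of length $\delta\le d/2$, it gives noise amplification of order $d\sqrt p/\delta$ with one designed probe if $\delta\ge\max\{2p,4\}$, and with two for all other $p<\delta$. Only $O(d+(d/p)\log d)$ measurements are needed. For $d\ge 8\delta$, no equally normalized masks and no algorithm improve this worst-case bound by more than a constant factor.**

## I. INTRODUCTION

### A. Phase Retrieval

A ptychographic experiment moves a localized probe across an object and records one diffraction pattern per position. We index the pixels of the object $x_0\in\mathbb C^d$ by $\mathbb Z_d$ and write $[a,b)$ for intervals of integers. For a probe $w$ supported in $[0,\delta)$, a shift length $p$ and $F$ detector frequencies, the data are

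$$y_{a,j}=\frac1{\sqrt F}\Big|\sum_{n} w_n (x_0)_{a+n}e^{-2\pi \mathrm i jn/F}\Big|^2+\eta_{a,j},\qquad a\in p\mathbb Z_d,\ j\in[0,F), \tag{I.1}$$

where $\eta$ is arbitrary real noise. Since a global phase is invisible, the error of an estimate $x$ is measured by $\operatorname{dist}(x,x_0):=\min_\theta\|x-e^{\mathrm i\theta}x_0\|_2$.

Throughout, $p$ divides $d$ and $1\le p<\delta\le d/2$. A signal is *nonvanishing* if $(x_0)_{\min}:=\min_n|(x_0)_n|>0$. The letters $C,c$ denote positive absolute constants.

### B. Local correlation measurements with fixed shift length

For arbitrary masks $m_1,\dots,m_K$ supported in $[0,\delta)$, local correlation measurements are defined by

$$y=\mathcal A(x_0x_0^*)+\eta,\qquad \mathcal A(X)_{a,j}:=\sum_{n,n'}\overline{(m_j)_n}\,X_{a+n,a+n'}\,(m_j)_{n'} . \tag{I.2}$$

A probe corresponds to the $F$ masks $(m_j)_n=F^{-1/4}\overline{w_n}e^{2\pi\mathrm ijn/F}$. To compare families of masks we fix the scale

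$$\mu:=\Big(\sum_j\|m_j\|_2^4\Big)^{1/2},$$

which equals $\|w\|_2^2$ for a probe.

The operator $\mathcal A$ sees only $T_\delta^p(X)$, the part of $X$ in the blocks $[a,a+\delta)^2$, $a\in p\mathbb Z_d$. Hermitian matrices of this shape form a real space of dimension $d(2\delta-p)$. Let $\sigma_{\min}$ be the minimum of $\|\mathcal A(X)\|_2/\|X\|_F$ on this space.

Block Phase Retrieval (BPR) [2], [3], [4] inverts $\mathcal A$ on this space and then synchronizes phases. Melnyk, Filbir and Krahmer [1, Theorem II.2] proved that if $\sigma_{\min}>0$, $p\mid\delta$ and $3p\le\delta\le d/4$, its output satisfies

$$\operatorname{dist}(x,x_0)\le C\frac{\|x_0\|_\infty}{(x_0)_{\min}^2}\Big(\frac d\delta\Big)^2\frac{\|\eta\|_2}{\sigma_{\min}}+Cd^{1/4}\sqrt{\frac{\|\eta\|_2}{\sigma_{\min}}}. \tag{I.3}$$

Preskitt and Saab [5, Theorem 1] obtained a bound linear in the noise, with $d^2p/\delta^{5/2}$ in place of $(d/\delta)^2$, again for $\sigma_{\min}>0$. The synchronization step was analyzed further in [6], and lower bounds appear in [7], [8].

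The assumption $\sigma_{\min}>0$ requires at least $d(2\delta-p)$ measurements, so long shifts save almost no data. Moreover, one probe contributes rank at most $(2\delta-1)d/p$. Hence more than $p/2$ probes are needed, and (I.3) never applies to (I.1) when $p\ge2$. Reaching the model (I.1) is named as a goal in the conclusion of [1].

For larger shifts, the reconstruction in [9] uses at least $p$ windows, while [10] assumes a bandlimited object or probe. With one probe, uniqueness is known for generic signals [11], [12] and for a random probe [13]. None of these works gives a noise bound for all nonvanishing signals from one localized probe with $p\ge2$.

We weaken the invertibility assumption, construct probes that meet the weaker one, and show that the resulting bound is optimal.

### C. Recovery Algorithm

It is enough to know a few columns of $x_0x_0^*$, because column $a$ is the multiple $\overline{(x_0)_a}\,x_0$ of the signal. Its diagonal entry need not be measured, since three entries forming a triangle determine it. We record which entries are used as follows.

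A *reference scheme* $\mathcal R$ consists of:

- a set $R\subseteq\mathbb Z_d$ of at least two reference pixels;
- for each $a\in R$, a probability vector $(\omega_{a,n})_{n\in\mathbb Z_d}$ and two pixels $a_1,a_2$, which may coincide with $a$;
- weights $W_{a,b}\ge0$ for distinct $a,b\in R$.

We put $\|v\|_a^2:=\sum_n\omega_{a,n}|v_n|^2$ and $\operatorname{sgn}z:=z/|z|$, with $\operatorname{sgn}0:=1$. All other quotients with zero denominator are read as $0$.

**Algorithm 1. Phase Retrieval from Reference Columns**

*Input:* measurements $y$ and a reference scheme. *Output:* an estimate $x$.

1. Find any Hermitian $X$ minimizing $\|\mathcal A(X)-y\|_2$.
2. For $a\in R$, let $c^a$ be column $a$ of $X$, with its entry at $a$ replaced by $|X_{a_1,a}||X_{a_2,a}|/|X_{a_2,a_1}|$. Set
$$v^a=\Big(\sum_n\omega_{a,n}X_{n,n}\Big)_+^{1/2}\,\frac{c^a}{\|c^a\|_a}.$$
3. Let $u\in\mathbb C^R$, $\|u\|_2^2=|R|$, be an eigenvector for the least eigenvalue of the form
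$$\hat Q(u)=\sum_{a,b}W_{a,b}\,|u_a-\operatorname{sgn}(X_{a,b})u_b|^2 .$$
4. Set $x_n=\sum_a\omega_{a,n}\operatorname{sgn}(u_a)v^a_n\big/\sum_a\omega_{a,n}$.

Lifting followed by eigenvector synchronization is the BPR strategy [1], [3]. Synchronizing one phase per scan position appears in [14].

## II. RESULTS

### A. General recovery guarantees

The quantities that Algorithm 1 reads from $X$ are measured by the seminorm $\|X\|_{\mathcal R}^2:=\varepsilon_W(X)^2+\sum_{a\in R}\varepsilon_a(X)^2$, where

$$\varepsilon_W(X)^2:=\sum_{a,b}W_{a,b}|X_{a,b}|^2,$$

$$\varepsilon_a(X)^2:=\sum_{n\ne a}\omega_{a,n}|X_{n,a}|^2+|X_{a_1,a}|^2+|X_{a_2,a}|^2+|X_{a_2,a_1}|^2+\Big|\sum_n\omega_{a,n}X_{n,n}\Big|^2 .$$

The *coverage* of the scheme is $\nu:=\min_n\sum_a\omega_{a,n}$. Its *spectral gap* $\lambda$ is the second smallest eigenvalue of $Q(f):=\sum_{a,b}W_{a,b}|f_a-f_b|^2$. Finally, let

$$(x_0)_{\rm ref}:=\min_{a\in R}\min\big\{|(x_0)_a|,\ |(x_0)_{a_1}|,\ |(x_0)_{a_2}|,\ \|x_0\|_a\big\}\ \ge\ (x_0)_{\min}.$$

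**Theorem II.1.** *Consider any masks and a reference scheme with $\nu,\lambda>0$. Suppose that for some $\sigma>0$*

$$\|\mathcal A(X)\|_2\ge\sigma\|X\|_{\mathcal R}\quad\text{for all Hermitian }X. \tag{II.1}$$

*Then, for every $x_0$ with $(x_0)_{\rm ref}>0$ and every $\eta$, Algorithm 1 satisfies*

$$\operatorname{dist}(x,x_0)\le 17\,\frac{\|x_0\|_\infty}{(x_0)_{\rm ref}^2}\sqrt{\frac{1+\lambda^{-1}}{\nu}}\;\frac{\|\eta\|_2}{\sigma}.$$

Invertible systems are a special case.

**Corollary II.2.** *If $\sigma_{\min}>0$, there is a reference scheme such that, for every nonvanishing $x_0$ and every $\eta$,*

$$\operatorname{dist}(x,x_0)\le C\frac{\|x_0\|_\infty}{(x_0)_{\min}^2}\Big(1+\frac d{(\delta-p)^{3/2}}\Big)\frac{\|\eta\|_2}{\sigma_{\min}}.$$

For $\delta\ge3p$, this is at most a constant times the first term of (I.3). The underlying dependence on $\lambda^{-1/2}$ was known for exact least-squares synchronization [4], and for the eigenvector up to a factor involving its largest entry [6]. Our main interest is the case $\sigma_{\min}=0$.

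### B. Measurement masks construction

*1) One probe:* We use the principle of Fourier transform holography: a pinhole far enough from an aperture makes the wave in the aperture appear linearly in the autocorrelation. See [15] for an analysis and [16] for its experimental combination with ptychography. Here the pinhole also illuminates the unknown object, so the reference wave must itself be recovered.

Let $L$ be a positive multiple of $p$, let $F\ge4L-1$, and let $G$ be a nonempty set of positive integers. We call $(F,L,G)$ *admissible* if

$$S:=[L,L+p)\cup pG$$

is a subset of $[1,\delta)$ with at least two elements, and the residues of its elements modulo $F$ are distinct and lie in $[L,2L)$. Let $n^*\in S$ have the largest residue, and define

$$w_n:=\sqrt{\gamma_n/5},\qquad \gamma:=\mathbf 1_{\{0,L,n^*\}}+\frac1p\mathbf 1_{[L,L+p)}+\frac1{|G|}\mathbf 1_{pG}. \tag{II.2}$$

Then $\mu=1$. The first term of $\gamma$ provides a triangle, the second covers all pixels, and the third links distant scan positions. The reference scheme is

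$$R=p\mathbb Z_d,\quad \omega_{a,a+n}=|w_n|^2,\quad a_1=a+L,\quad a_2=a+n^*,\quad W_{a,a+gp}=\frac1{|G|}\ \ (g\in G),$$

with all other weights zero. The following is our main result.

**Theorem II.3.** *Let $\delta\ge\max\{2p,4\}$. With the single probe (II.2), Algorithm 1 satisfies*

$$\operatorname{dist}(x,x_0)\le C\,\frac{\|x_0\|_\infty}{(x_0)_{\min}^2}\,\frac{d\sqrt p}{\delta}\,\|\eta\|_2 \tag{II.3}$$

*for every nonvanishing $x_0$ and every $\eta$, for each of the following admissible triples:*

*(i) $L=hp$ and $G=[h,2h)$, where $h=\lfloor\delta/(2p)\rfloor$, with any $F\ge2\delta-1$;*

*(ii) a suitable triple, depending only on $d,\delta,p$, with $F\le C(p+\log d)$.*

*The statement remains true if $(x_0)_{\min}$ is replaced by the minimum over $n\equiv0,-1\pmod p$, the other entries being allowed to vanish.*

Case (i) is explicit and includes $F=d$. For $\delta=2p$ and $F=2\delta-1$, the support is $\{0\}\cup[p,2p)$ and fewer than $4d$ measurements are taken. Case (ii) may involve a random choice of $G$. It uses $O(d+(d/p)\log d)$ measurements, which is the optimal order $O(d)$ when $p\ge\log d$.

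The exact amplitudes are not essential. The proof shows that any unit vector with the same support and $|w_n|^2\ge\beta\gamma_n$ satisfies (II.3) with an extra factor $\beta^{-3/2}$.

To compare with earlier bounds, note that the sum of the squared singular values of $\mathcal A$ is $\mu^2d/p$. Thus every family with $\mu=1$ has $\sigma_{\min}^{-1}\ge\sqrt{p\delta}$. Whichever such masks are used in [1] and [5], the coefficient in (II.3) is smaller than that in (I.3) by a factor of order at least $d/\sqrt\delta$. It is smaller than that in [5, Theorem 1] by a factor of order at least $dp/\delta$.

*2) Two probes:* For longer shifts we use two probes that differ in one entry, a device from [17]. Let

$$w_n^2=\frac13\Big(\mathbf 1_{\{0,p\}}(n)+\frac1p\mathbf 1_{[1,p+1)}(n)\Big),\qquad w_n\ge 0,$$

and let $w'$ be $w$ with the entry at $0$ set to zero. Together they have $\mu^2=13/9$. Take $R=p\mathbb Z_d$, $\omega_{a,a+n}=w_n^2$, $a_1=a_2=a$ and $W_{a,a+p}=1$.

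**Theorem II.4.** *Let $\delta/3\le p<\delta$ and $F\ge2p+1$. With the probes $w,w'$, Algorithm 1 satisfies (II.3) for every nonvanishing $x_0$ and every $\eta$.*

For $F=2p+1$ this takes at most $6d$ measurements. Theorems II.3 and II.4 together cover all $p<\delta$.

### C. Lower bounds

The bound (II.3) has the best possible dependence on $d$, $\delta$, $p$ and the range of the signal.

**Theorem II.5.** *Let $d\ge8\delta$, $0<r\le q$ and $\varepsilon>0$. For any masks with $\mu>0$ and any reconstruction map $\Phi$, there are $x_0$ and $\eta$, with $r\le|(x_0)_n|\le q$ for all $n$ and $\|\eta\|_2\le\varepsilon$, such that*

$$\operatorname{dist}(\Phi(y),x_0)\ge c\,\min\Big\{q\sqrt d,\ \frac q{r^2}\,\frac{d\sqrt p}{\delta}\,\frac\varepsilon\mu\Big\}.$$

The first term is attained, up to a constant, by the estimate $x=0$, and the second by Theorems II.3 and II.4.

Our last result shows that a single-probe theorem must restrict both the probe and the shift.

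**Theorem II.6.** *In each of the following cases, there are nonvanishing $x,x'$ with $\operatorname{dist}(x,x')>0$ whose noiseless data (I.1) agree for every $F$:*

*(a) $p\ge2$ and $w_{\delta-1-n}=\overline{w_n}$ for all $n$;*

*(b) $p\ge2\delta/3$ and $w$ is arbitrary;*

*(c) $p\ge\delta/2+1$ and the support of $w$ is a union of at most two intervals.*

Part (a) excludes flat and centered Gaussian windows at every shift $p\ge2$. By (b), the second probe is necessary for $p\ge2\delta/3$. By (c), for even $\delta\ge4$ the limit $p=\delta/2$ is exact among probes supported on two intervals.

## III. PROOFS

### A. Theorem II.1

Write $E=X-x_0x_0^*$, $q=\|x_0\|_\infty$, $r=(x_0)_{\rm ref}\le q$ and $s_a=\operatorname{sgn}(x_0)_a$. By step 1, $\mathcal A(E)$ is the orthogonal projection of $\eta$ onto the range of $\mathcal A$. Hence

$$\|E\|_{\mathcal R}\le\|\eta\|_2/\sigma. \tag{III.1}$$

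For any seminorm and $\|v_0\|>0$, the triangle inequality gives

$$\Big\|\frac v{\|v\|}-\frac{v_0}{\|v_0\|}\Big\|\le\frac{2\|v-v_0\|}{\|v_0\|}. \tag{III.2}$$

If $\|v\|=0$, this holds with any vector of seminorm at most one in place of $v/\|v\|$.

*Local estimates.* Fix $a\in R$, and put $\varepsilon=\varepsilon_a(E)$ and $\rho=\|x_0\|_a$, so that $r\le\rho\le q$. We claim that

$$\|v^a-\overline{s_a}x_0\|_a\le17q\varepsilon/r^2. \tag{III.3}$$

The number $\hat\rho=(\sum_n\omega_{a,n}X_{n,n})_+^{1/2}$ satisfies $|\hat\rho^2-\rho^2|\le\varepsilon$. If $\varepsilon\ge r^2/2$, the left side of (III.3) is therefore at most

$$\hat\rho+\rho\le2q+\sqrt\varepsilon\le(4+\sqrt2)\,q\varepsilon/r^2 .$$

Now let $t=\varepsilon/r^2<1/2$. Each of $|X_{a_1,a}|$, $|X_{a_2,a}|$, $|X_{a_2,a_1}|$ is between $1-t$ and $1+t$ times its true value. The true value of their quotient in step 2 is $|(x_0)_a|^2$, so

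$$1-3t\le\frac{(1-t)^2}{1+t}\le\frac{c^a_a}{|(x_0)_a|^2}\le\frac{(1+t)^2}{1-t}\le1+7t .$$

The true column $\overline{(x_0)_a}\,x_0$ has seminorm $|(x_0)_a|\rho$. Since $\sqrt{\omega_{a,a}}\,|(x_0)_a|\le\rho$, we have

$$\|c^a-\overline{(x_0)_a}\,x_0\|_a\le\varepsilon+7t\,|(x_0)_a|\rho .$$

Using (III.2) and $|\hat\rho-\rho|\le\varepsilon/r$, we obtain

$$\|v^a-\overline{s_a}x_0\|_a\le\frac\varepsilon r+\frac{2\varepsilon}{|(x_0)_a|}+14t\rho\le\frac{17q\varepsilon}{r^2},$$

which proves (III.3).

*Synchronization.* Define $\xi\ge0$ by $\xi^2=\sum_{a,b}W_{a,b}|\operatorname{sgn}X_{a,b}-s_a\overline{s_b}|^2$. By (III.2), $\xi\le2\varepsilon_W(E)/r^2$. The minimality of $u$ gives $\hat Q(u)\le\hat Q(s)=\xi^2$.

As in [18], we first control the moduli, using $Q(|u|)\le\hat Q(u)$. The mean $\kappa$ of the entries of $|u|$ lies between $0$ and $1$, and therefore

$$\big\||u|-\mathbf 1\big\|_2^2=2|R|(1-\kappa)\le2|R|(1-\kappa^2)=2\big\||u|-\kappa\mathbf 1\big\|_2^2\le2\xi^2/\lambda .$$

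Next let $g_a=u_a/\max\{1,|u_a|\}$. The last display gives $\|\operatorname{sgn}u-g\|_2\le\sqrt2\,\xi/\sqrt\lambda$. Projection onto the unit disc is a contraction and commutes with rotations, so $\hat Q(g)\le\xi^2$. For $f_a=\overline{s_a}g_a$, the bound $|g_b|\le1$ yields

$$|f_a-f_b|\le|g_a-\operatorname{sgn}(X_{a,b})g_b|+|\operatorname{sgn}X_{a,b}-s_a\overline{s_b}| .$$

Thus $Q(f)\le4\xi^2$. If $z$ is the mean of $f$, it follows that $\|g-zs\|_2\le2\xi/\sqrt\lambda$. Put $e^{\mathrm i\theta}=\operatorname{sgn}z$. Applying (III.2) to each entry gives

$$\|\operatorname{sgn}u-e^{\mathrm i\theta}s\|_2\le2\|\operatorname{sgn}u-zs\|_2\le\frac{2(2+\sqrt2)\xi}{\sqrt\lambda}\le\frac{14\,\varepsilon_W(E)}{r^2\sqrt\lambda}. \tag{III.4}$$

*Averaging.* Jensen's inequality in step 4 gives

$$\nu\|x-e^{\mathrm i\theta}x_0\|_2^2\le\sum_a\|\operatorname{sgn}(u_a)v^a-e^{\mathrm i\theta}x_0\|_a^2 .$$

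The $a$-th seminorm on the right is at most $\|v^a-\overline{s_a}x_0\|_a+q|\operatorname{sgn}u_a-e^{\mathrm i\theta}s_a|$. By (III.3), (III.4) and the Cauchy–Schwarz inequality,

$$\sqrt\nu\,\|x-e^{\mathrm i\theta}x_0\|_2\le\frac{17q}{r^2}\Big[\Big(\sum_a\varepsilon_a(E)^2\Big)^{1/2}+\frac{\varepsilon_W(E)}{\sqrt\lambda}\Big]\le\frac{17q}{r^2}\sqrt{1+\lambda^{-1}}\,\|E\|_{\mathcal R}.$$

Now apply (III.1). ∎

### B. Spectral gaps and Corollary II.2

For a finite set $G$ of integers, let $\Lambda_G(\theta):=|G|^{-1}\sum_{g\in G}|1-e^{\mathrm ig\theta}|^2$. If $R=p\mathbb Z_d$ and $W_{a,a+gp}=1/|G|$ for $g\in G$, the characters of $R$ diagonalize $Q$, and

$$\lambda=\min\Big\{\Lambda_G(\theta):\ \theta\in\tfrac{2\pi p}{d}\mathbb Z,\ 0<\theta\le\pi\Big\}. \tag{III.5}$$

**Lemma III.1.** *Suppose that $G=\{1\}$, or that $G$ is a union of runs of at least two consecutive integers and has diameter at most $6|G|$. Then, with $c_0=10^{-4}$,*

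$$\Lambda_G(\theta)\ge c_0\min\{1,|G|^2\theta^2\}\qquad(0<\theta\le\pi).$$

*Proof.* We use $|1-e^{\mathrm it}|\ge2t/\pi$ for $0\le t\le\pi$, which settles $G=\{1\}$. Otherwise list $G$ as $g_1<\dots<g_N$. For every $1\le s<N$,

$$4N\Lambda_G(\theta)\ge\sum_{j\le N-s}\big|1-e^{\mathrm i(g_{j+s}-g_j)\theta}\big|^2 .$$

If $\theta\ge\pi/24$, take $s=1$. At least $N/2$ of the differences equal $1$, so $\Lambda_G(\theta)\ge1/1152$.

If $\theta<\pi/24$, take $s=\lfloor\min\{N/2,\pi/(24\theta)\}\rfloor\ge1$. There are at least $N/2$ differences $g_{j+s}-g_j$. Each is at least $s$, and their sum is at most $s(g_N-g_1)\le6Ns$. Hence at least $N/4$ of them lie between $s$ and $24s$. Since $24s\theta\le\pi$, we get $\Lambda_G(\theta)\ge(s\theta)^2/(4\pi^2)$. Finally, $s\theta\ge\min\{N\theta/4,\pi/48\}$. ∎

For Corollary II.2, put $h=\delta-p$. Take $R=\mathbb Z_d$, $\omega_{a,a}=1$, $a_1=a_2=a$, and $W_{a,a+g}=1$ for $1\le g\le h$. Every pair $(a,a+g)$ lies in one of the blocks defining $T_\delta^p$. Thus $\|X\|_{\mathcal R}\le2\|T_\delta^p(X)\|_F$, and (II.1) holds with $\sigma=\sigma_{\min}/2$.

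Clearly $\nu=1$. Formula (III.5) with step $1$ and weights multiplied by $h$, together with Lemma III.1, gives $\lambda\ge c_0h^3/d^2$. Theorem II.1 now yields the corollary. ∎

### C. Theorem II.3

For a probe $w$, a position $a\in p\mathbb Z_d$ and $k\in\mathbb Z_F$, set

$$\alpha_{a,k}:=\sum_{n-n'\equiv k\ (\mathrm{mod}\ F)}w_n\overline{w_{n'}}\,X_{a+n,a+n'} .$$

Then $\mathcal A(X)_{a,j}=F^{-1/2}\sum_k\alpha_{a,k}e^{-2\pi\mathrm ijk/F}$, and Parseval's identity gives

$$\|\mathcal A(X)\|_2^2=\sum_{a,k}|\alpha_{a,k}|^2. \tag{III.6}$$

*Condition (II.1).* Let $(F,L,G)$ be admissible. Let $w$ be a unit vector with support $\{0\}\cup S$ and $|w_n|^2\ge\beta\gamma_n$. The probe (II.2) has $\beta=1/5$.

Replace each point of the support by its residue modulo $F$. The differences of these residues lie between $-(2L-1)$ and $2L-1$, so they are congruent modulo $F$ only if they are equal. Differences within $S$ have modulus less than $L$, and the largest one is attained only by the pair $(n^*,L)$. Consequently,

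$$\begin{aligned}
\alpha_{a,n}&=w_n\overline{w_0}\,X_{a+n,a}\qquad(n\in S),\\
\alpha_{a,n^*-L}&=w_{n^*}\overline{w_L}\,X_{a_2,a_1},\\
\alpha_{a,0}&=\sum_n\omega_{a,n}X_{n,n},
\end{aligned} \tag{III.7}$$

and the second indices on the left are distinct modulo $F$.

Put $T_a=\sum_{n\in S}|w_n|^2|X_{a+n,a}|^2$, which is the first sum in $\varepsilon_a(X)^2$. By (III.7),

$$T_a\le\beta^{-1}\sum_{n\in S}|\alpha_{a,n}|^2,\qquad |X_{a_2,a_1}|^2\le\beta^{-2}|\alpha_{a,n^*-L}|^2 .$$

For Hermitian $X$, the definition of $\gamma$ gives

$$|X_{a_1,a}|^2+|X_{a_2,a}|^2+\sum_bW_{a,b}|X_{a,b}|^2\le\sum_{n\in S}\gamma_n|X_{a+n,a}|^2\le T_a/\beta .$$

Summing over $a$ and using (III.6), we obtain (II.1) with $\sigma=\beta/\sqrt2$.

Every pixel has the form $a+n$ with $a\in R$ and $n\in[L,L+p)$, so $\nu\ge\beta/p$. By Theorem II.1, it remains to check that the triples in (i) and (ii) are admissible and have $\lambda\ge c(\delta/d)^2$.

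*Case (i).* Here $S\subseteq[L,2L)$, $2L\le\delta$ and $F\ge4L-1$. Since $\delta\ge4$, either $p\ge2$ or $h\ge2$, so $|S|\ge2$. The triple is therefore admissible. As $hp\ge\delta/4$, formula (III.5) and Lemma III.1 give $\lambda\ge c_0(\delta/d)^2$.

*Case (ii).* Put $C_0=(72/c_0)^2$ and

$$\ell=3+\lceil C_0(\log d)/p\rceil,\qquad L=\ell p,\qquad F=4L-1 .$$

Then $F\le16p+4C_0\log d$ and $\gcd(p,F)=1$. If $F>\delta$, we use case (i) with $2\delta-1<2F$ frequencies instead. So assume $F\le\delta$.

Let $U=\lfloor\delta/F\rfloor$ if $\delta<pF$, and $U=p\lfloor\delta/(pF)\rfloor$ otherwise. In both cases $\delta/2\le UF\le\delta$. Define

$$\Gamma=\{g\ge0:\ gp<UF,\ \ (gp\bmod F)\in[L+p,2L)\}.$$

Each interval $[jF+L+p,\,jF+2L)$, $j\in[0,U)$, contains exactly $\ell-1$ multiples of $p$. Thus $\Gamma$ consists of $U$ runs of length $\ell-1\ge2$. Moreover,

$$\max\Gamma<UF/p<4\ell U\le6|\Gamma| .$$

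Hence Lemma III.1 applies to $\Gamma$, and $|\Gamma|\ge\delta/(12p)$.

If $\delta<pF$, then $\Gamma\subseteq[0,F)$, so the residues $gp\bmod F$ are distinct. We take $G=\Gamma$.

Otherwise each of the $L-p$ permitted residues is attained by exactly $U/p$ elements of $\Gamma$. We form $G$ by choosing one element for each residue, independently and uniformly, and argue as for random Cayley graphs [19]. Fix $\theta$ and put $\tau=\min\{1,|\Gamma|^2\theta^2\}$. Then $\Lambda_G(\theta)$ is the average of $L-p\ge C_0\log d$ independent variables with values between $0$ and $36\tau$. Its expectation is $\Lambda_\Gamma(\theta)\ge c_0\tau$. Hoeffding's inequality gives

$$\mathbb P\big(\Lambda_G(\theta)<c_0\tau/2\big)\le\exp\big(-2(L-p)(c_0/72)^2\big)\le d^{-2}.$$

With probability at least $1-1/d$, this event occurs for none of the $\theta$ in (III.5). Fix such a $G$.

In both cases the triple is admissible, and

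$$\lambda\ge\frac{c_0}2\min\{1,(2\pi p|\Gamma|/d)^2\}\ge\frac{c_0}8\Big(\frac\delta d\Big)^2 .$$

*Vanishing entries.* In all these constructions, $n^*$ is a multiple of $p$ or equals $2p-1$. So $a,a_1,a_2\equiv0$ or $-1\pmod p$. Also $\|x_0\|_a\ge|(x_0)_a|/\sqrt5$. These facts bound $(x_0)_{\rm ref}$ from below and prove the last assertion. ∎

In practice, step 1 can be replaced by reading the quantities in (III.7) from one inverse FFT per diffraction pattern. Their errors obey the same estimates, with the Fourier coefficients of $\eta$ in place of $\alpha_{a,k}$. The eigenvector problem in step 3 has size $d/p$.

### D. Theorem II.4

Let $\alpha,\alpha'$ be the coefficients of Section III-C for $w,w'$. Since $F\ge2p+1$,

$$\alpha_{a,n}-\alpha'_{a,n}=w_nw_0X_{a+n,a}\qquad(0\le n\le p),$$

and $\alpha_{a,0}=\sum_n\omega_{a,n}X_{n,n}$. Using $w_0^2=1/3\le w_p^2$, we find

$$\varepsilon_a(X)^2+|X_{a,a+p}|^2\le30\sum_{n=0}^p|\alpha_{a,n}-\alpha'_{a,n}|^2+|\alpha_{a,0}|^2\le61\sum_k\big(|\alpha_{a,k}|^2+|\alpha'_{a,k}|^2\big).$$

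So (II.1) holds with $\sigma=1/8$. Further, $\nu\ge1/(3p)$, and (III.5) gives $\lambda\ge16(p/d)^2$. Theorem II.1 yields the coefficient $Cd/\sqrt p\le3Cd\sqrt p/\delta$. ∎

### E. Theorem II.5

We combine two bright regions separated by dim ones, as in [7], with a slowly varying phase, the source of the linear growth in $d$ found in [8]. Random pixel phases then allow us to treat all masks at once.

Let $b=\lfloor d/8\rfloor$, so that $b\ge\delta$ and $b\ge d/16$, and put

$$t=\min\Big\{\pi,\ \frac{\varepsilon b\sqrt p}{\mu r^2\delta\sqrt d}\Big\}.$$

Set $\rho_n=q$ on $[0,b)\cup[4b,5b)$ and $\rho_n=r$ elsewhere. Set $\phi_n=0$ for $0\le n\le2b$ and $7b\le n<d$, and $\phi_n=t$ for $3b\le n\le6b$. Interpolate $\phi$ linearly in between.

On any $\delta$ cyclically consecutive pixels, either $\phi$ is constant, or $\rho\equiv r$ and $\phi$ varies by at most $t\delta/b$. Hence any two pixels $n,n'$ in such a window satisfy

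$$\rho_n\rho_{n'}\big|1-e^{\mathrm i(\phi_n-\phi_{n'})}\big|\le r^2t\delta/b .$$

Let $x_n=\rho_n\zeta_n$ and $x_n'=e^{\mathrm i\phi_n}x_n$, where the $\zeta_n$ are independent and uniform on the unit circle. The matrix $xx^*-x'x'^*$ has zero diagonal, and the variables $\zeta_n\overline{\zeta_{n'}}$, $n\ne n'$, are orthonormal. Therefore

$$\mathbb E\,\|\mathcal A(xx^*-x'x'^*)\|_2^2\le\frac dp\sum_j\|m_j\|_2^4\Big(\frac{r^2t\delta}b\Big)^2\le\varepsilon^2 .$$

Fix a realization for which this norm is at most $\varepsilon$. Then $y=\mathcal A(xx^*)$ is a permitted data vector for both $x$ and $x'$.

For every $\theta$, the two bright regions give

$$\|x'-e^{\mathrm i\theta}x\|_2^2\ge q^2b\big(|1-e^{\mathrm i\theta}|^2+|e^{\mathrm it}-e^{\mathrm i\theta}|^2\big)\ge\frac{q^2b}2|1-e^{\mathrm it}|^2\ge\frac{2q^2bt^2}{\pi^2}.$$

So $\Phi(y)$ has distance at least $qt\sqrt{2b}/(2\pi)$ from $x$ or from $x'$. Inserting $t$ and $b\ge d/16$ completes the proof. ∎

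### F. Theorem II.6

*(a)* This is a periodic form of the classical twin-image ambiguity. Let $x_n=2\mathrm i$ if $p\mid n$ and $x_n=1$ otherwise, and let $x'_n=\overline{x_{\delta-1-n}}$. Both signals are $p$-periodic, and $w_nx'_n=\overline{w_{\delta-1-n}x_{\delta-1-n}}$. Their data therefore agree. A unimodular factor relating them would have to send $1$ to $1$ and $2\mathrm i$ to $-2\mathrm i$, which is impossible.

*Reduction for (b) and (c).* We may assume $w\ne0$. Translating $w$ and decreasing $\delta$ preserve the hypotheses, so we may also assume that $B=\operatorname{supp}w$ contains $0$ and $N:=\delta-1$.

If $B$ misses a residue class modulo $p$, some pixel is never observed. If $B$ meets each class exactly once, different positions illuminate disjoint sets, and we may change the sign of the signal on one of them. In the remaining case, $|B|\ge p+1$ and $p<\delta<2p$.

Each element of $I=[\delta-p,p)$ is the only member of its residue class in $[0,\delta)$. Thus $I\subseteq B$, and these pixels are seen only from position $0$. It suffices to find polynomials $u$ and $v\ne0$ such that the coefficients of $u$ have support exactly $B$, those of $v$ are supported in $I$, and

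$$\operatorname{Re}\big(u(z)\overline{v(z)}\big)=0\qquad(|z|=1). \tag{III.8}$$

Indeed, for small $t>0$ put $x^\pm_n=(u_n\pm tv_n)/w_n$ on $B$ and $x^\pm_n=1$ elsewhere. These signals are nonvanishing, and they have equal data by (III.8). They agree outside $I$ but not on $I$, so $\operatorname{dist}(x^+,x^-)>0$.

*(b)* Let $s=|B|-1$, so that $p\le s\le2p-2$. Choose points $z_1,\dots,z_s$ on the unit circle such that all maximal minors of $(z_j^n)_{j\le s,\,n\in B}$ are nonzero. This is possible because each minor is a nonzero polynomial in $z_1,\dots,z_s$. By Cramer's rule, there is a polynomial $u$ with support exactly $B$ that vanishes at these distinct points.

For $v$ supported in $I$, the left side of (III.8) is a real trigonometric polynomial of degree at most $p-1$ that vanishes at $z_1,\dots,z_s$. Such polynomials form a space of dimension $2p-1-s\le p-1$. The polynomials $v$ form a real space of dimension $2(2p-\delta)\ge p$. Hence some $v\ne0$ satisfies (III.8).

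*(c)* The set $[0,\delta)\setminus B$ is empty or is an interval disjoint from $I$. It therefore lies on one side of $N/2$ and never contains both $j$ and $N-j$. For $1\le j<N/2$, put $t_j=2$ if $j\notin B$, $t_j=1/2$ if $N-j\notin B$, and $t_j=1$ otherwise.

Define a real polynomial $f$ of degree $N-1$ by $f_0=1$, $f_j=t_jf_{j-1}$ for $1\le j<N/2$, and the symmetry $f_{N-1-j}=f_j$. Set

$$u(z)=(1-2z)f(z),\qquad v(z)=\mathrm i\,(1-2z)\big(z^{\delta-p}+z^{p-2}\big).$$

Then $u_0=1$, $u_N=-2$, and for $1\le j<N/2$,

$$u_j=(t_j-2)f_{j-1},\qquad u_{N-j}=(1-2t_j)f_{j-1}.$$

If $N$ is even, $u_{N/2}=-f_{N/2-1}\ne0$. Thus $u$ has support exactly $B$. Since $\delta-p\le p-2$, the polynomial $v$ is supported in $I$. On the unit circle, both $f(z)$ and $z^{\delta-p}+z^{p-2}$ are real multiples of $z^{(N-1)/2}$, which gives (III.8). ∎

## IV. CONCLUSIONS AND FURTHER STEPS

Stable recovery at a fixed shift length does not require an invertible lifted system. For nonvanishing signals and $d\ge8\delta$, one or two designed probes attain the best worst-case error of any equally normalized local masks, up to a constant factor.

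Two questions remain open here. First, our probes place a fixed share of their intensity on a few pixels, which the normalization by $\mu$ does not penalize. We do not know whether a single probe of nearly constant modulus can attain (II.3) for long shifts. Second, for $\delta/2<p<2\delta/3$, we have not decided whether some single probe with unrestricted support determines every nonvanishing signal.
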